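\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\OMPC}{\textsc{OmniMPC}\xspace}
\newcommand{\IMPC}{\textsc{InstructMPC}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Tail}{\mathsf{Tail}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{\bf \OMPC: Minimax-Optimal Context-Aware Forecasts\\
for All Linear-Quadratic Controllers at Once}
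\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In context-aware Model Predictive Control (MPC), a learned model turns side information, such as an operator's instructions, into a $k$-step disturbance forecast. Wu, Ai and Li bounded the regret of fine-tuning an affine model by $O(\sqrt{kT})$ plus a cumulative loss discrepancy. This gives $O(\sqrt{T\log T})$ when the training loss is built from the dynamics and costs of the controlled plant. We present \OMPC, a deterministic forecaster that is never told the dynamics or the costs. For any Lipschitz model with $d$ parameters, its forecasts give \emph{every} stabilizable linear-quadratic plant with $n$ states regret
\[
O\big(d\log T+n\min\{n,\log T\}\log T+T\rho^{2k}\big)
\]
against the best parameter for that plant, where $\rho$ is the plant's closed-loop decay rate. At the horizon $k$ chosen by Wu, Ai and Li this is $O((d+n^2)\log T)$. We prove a lower bound matching all three terms for $n\ge2$ and $T$ polynomially large in $n$ and $d$. For affine models, a polynomial-time version also has regret $O(\sqrt T)$ at that horizon, with no dependence on $d$.
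\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) depends on forecasts, and one forecast often serves many controllers. A load or weather prediction for a campus may feed several batteries and cooling loops, each with its own dynamics and with cost weights that its operator is free to retune.

The \IMPC framework of Wu, Ai and Li~\cite{wu} obtains such forecasts from text. A model $g_\theta$ maps a context to $k$ future disturbances, and $\theta$ follows delayed gradient steps on a surrogate loss. If $g_\theta$ is affine in $\theta$, their main theorem bounds the regret against the best fixed parameter by
\begin{equation}\label{eq:old}
2GD\sqrt{(k-\tfrac12)T}+D\sum_{t=0}^{T-1}\mathtt{LD}_t+(k-1)GD .
\end{equation}
Here $D$ is the diameter of the parameter set and $G$ bounds the surrogate gradients. The \emph{loss discrepancy} $\mathtt{LD}_t$ is the largest distance between the gradients of the surrogate and of the true control loss. For a generic surrogate, the sum of discrepancies is linear in $T$. For a surrogate built from the Riccati solution of the plant it is $O(T\rho^k)$, and $k=\log_{1/\rho}T$ gives regret $O(\sqrt{T\log T})$ for that one plant. This leads us to ask: ``\textit{How small can the regret be if the forecaster does not know which controller it serves?}''

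No choice of surrogate settles this question. Two plants can prefer opposite parameters, so any rule that publishes $g_{\theta_t}$ without knowing the plant has linear regret in the worst case (Proposition~\ref{prop:param}). We show that the obstacle disappears when the forecast may leave the range of the model, and we determine the resulting minimax regret.

\paragraph{Regret of predictive and online control}
Yi and Lestas~\cite{lift} prove a bound of the form~\eqref{eq:old} for language-informed cost previews. Both analyses rest on an exact formula for the cost of forecast errors; see~\cite{yu20,yu22}. Foster and Simchowitz~\cite{fs} reduce adversarial linear-quadratic control to exp-concave learning with delay and obtain $O(\log^3T)$ regret against linear feedback. Delayed exp-concave learning is refined in~\cite{qiu}. For an affine model with $d$ parameters and delay $\Theta(\log T)$, this reduction gives $O(d\log^2T)$. That is the best dependence on $T$ we know how to draw from earlier work for the present problem, and it requires the plant. Xu~\cite{xu} treats general policy classes under adversarial costs, also for a known system.

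\paragraph{Forecasting for unknown decision makers}
Forecasts that serve many losses at once are the subject of omniprediction~\cite{omni,okk} and U-calibration~\cite{ucal}. The closest fast-rate result is that of Chernov and Vovk~\cite{cv}. They use defensive forecasting~\cite{vts} to obtain regret logarithmic in the number of experts and the number of mixable proper losses. Liu, Luo and Ratliff~\cite{llr} study infinite classes of proper losses. Farina and Perdomo~\cite{fp} reduce online multicalibration, including a delayed version, to online learning and expected variational inequalities. Our forecaster follows this defensive template. What is particular to MPC is that the loss couples $k$ outcomes arriving with different delays, and that the plants form a continuum. Paying for the longest delay, or covering all quadratic forms in $nk$ variables, would lose powers of $k$ and hence of $\log T$.

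\medskip
This paper makes two contributions.
\begin{enumerate}
\item \textbf{\OMPC Framework.} We construct a forecaster that audits each lag on its own clock. The cost of a long delay is then weighted by the small sensitivity of the controller to that lag. A finite dictionary of linear recurrences represents all plants, with no prior bound on their matrices or stability margins.
\item \textbf{Theoretical Guarantees.} Theorem~\ref{thm:main} improves~\eqref{eq:old} in four ways. The term $\sqrt{kT}$ becomes $(d+n^2)\log T$, the loss discrepancy is replaced by $T\rho^{2k}$, the model need not be affine, and the bound holds for all plants simultaneously. Theorem~\ref{thm:lower} shows that the rate is optimal. Theorem~\ref{thm:affine} gives polynomial-time and $d$-free bounds for affine models.
\end{enumerate}

\section{Preliminaries and Problem Formulation}

We write $[T]=\{0,\dots,T-1\}$ and assume $T\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. A \emph{plant} is a tuple $(A,B,Q,R)$ with $(A,B)$ stabilizable and $Q,R\succ0$. Its dynamics and cost are
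\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad
J=\sum_{t\in[T]}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T,
\]
where $x_t\in\R^n$, $u_t\in\R^m$, and $w_t\in\cW\coloneqq\{w\in\R^n:\|w\|\le W\}$. The matrix $P$ is the stabilizing solution of the Riccati equation
\begin{equation}\label{eq:dare}
P=Q+A^\top PF,\qquad F\coloneqq(I-HP)A,\qquad H\coloneqq B(R+B^\top PB)^{-1}B^\top .
\end{equation}
Let $J^\star$ be the least cost attainable when all disturbances are known in advance. Put
\[
M_j\coloneqq H^{1/2}(F^\top)^jP\qquad(j\ge0).
\]

\begin{definition}
For $\kappa>0$ and $\rho\in(0,1)$, a plant is \emph{$(\kappa,\rho)$-stable} if $\|M_j\|\le\kappa\rho^j$ for all $j\ge0$.
\end{definition}

The spectral radius of $F$ is below one, so every plant is $(\kappa,\rho)$-stable for some $\kappa$ and $\rho$.

\subsection{Model Predictive Control}

Let $1\le k\le T$. At time $t$ the controller receives a forecast $\hat w_t=(\hat w_{t,0},\dots,\hat w_{t,k-1})\in\cW^k$. Its block at \emph{lag} $j$ predicts $w_{t+j}$. The controller treats the forecast as exact, minimizes the cost of the next $\min\{k,T-t\}$ steps with terminal matrix $P$, and applies the first input.

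We set $w_s=0$ for $s\ge T$. Blocks referring to such times are never used, so we take $\hat w_t$ in
\[
\cW_t\coloneqq\{p\in\cW^k:\ p_j=0\text{ whenever }t+j\ge T\}.
\]
Define
\[
y_t\coloneqq(w_t,\dots,w_{t+k-1})\in\cW_t,\qquad
M\coloneqq[M_0\ \cdots\ M_{k-1}],\qquad
\varepsilon_t\coloneqq\sum_{j\ge k}M_jw_{t+j}.
\]
We use the following known identity, which is also the starting point of~\cite{wu}.

\begin{lemma}[{\cite[Theorem 3.2]{yu20}, \cite[Lemma 13]{yu22}}]\label{lem:cost}
The MPC input is
\[
u_t=-(R+B^\top PB)^{-1}B^\top\Big(PAx_t+\sum_{j<k}(F^\top)^jP\hat w_{t,j}\Big),
\]
and its cost is $J(\hat w)=J^\star+\sum_{t\in[T]}\|M(y_t-\hat w_t)+\varepsilon_t\|^2$.
\end{lemma}

\subsection{Contextual MPC with a Plant-Agnostic Forecaster}

A context $c_t\in\mathcal C$ arrives before each decision. A \emph{model} is a family of maps $g_\theta:\mathcal C\to\cW^k$, indexed by a set $\Theta\subset\R^d$ of diameter at most $D>0$. We write $g_{\theta,t}\in\cW_t$ for $g_\theta(c_t)$ with its unused blocks set to zero.

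\begin{assumption}\label{asp:lip}
For every context $c$, each of the $k$ blocks of $g_\theta(c)$ is $L$-Lipschitz in $\theta$.
\end{assumption}

This covers softmax mixtures of scenario trajectories with Lipschitz logits, which are not affine in $\theta$. The analysis in~\cite{wu} needs the following stronger condition.

\begin{assumption}\label{asp:aff}
For some $\bar\theta\in\Theta$ we have $g_\theta(c)=g_{\bar\theta}(c)+\Phi(c)(\theta-\bar\theta)$, where each $n\times d$ block of $\Phi(c)$ has norm at most $L$.
\end{assumption}

Let $J(\theta)$ be the cost of MPC with forecasts $(g_{\theta,t})_t$. With the benchmark of~\cite{wu}, the regret of a plant is
\[
\Reg\coloneqq J(\hat w)-\inf_{\theta\in\Theta}J(\theta).
\]
Both costs use the same initial state, contexts and disturbances. No statistical assumption is made about these. Note that the best $\theta$ depends on the plant.

\begin{definition}
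A forecaster is \emph{plant-agnostic} if $\hat w_t$ is computed only from $c_0,\dots,c_t$, from $w_0,\dots,w_{t-1}$, from the model and $n,k,T,W$, and possibly from internal randomness.
\end{definition}

\section{OmniMPC}\label{sec:alg}

Dividing states, inputs, disturbances, forecasts and $L$ by $W$ divides all costs by $W^2$. \emph{We therefore take $W=1$ in this section and in all proofs.} Let $\Pi$ be the Euclidean projection onto the unit ball.

\subsection{Auditing Module}

An \emph{auditor} $i$ consists of a weight $\pi_i>0$ and feature maps $\phi^i_t:\cW_t\to\R^{q_i}$, where $\phi_t^i$ is known once $c_t$ is known. There are finitely many auditors, and $\sum_i\pi_i\le1$. Each auditor regresses the forecast errors on its features, and the forecaster tries to leave nothing for the regression to find.

At time $t$ the algorithm produces a finite list of candidates $p\in\cW_t$. We write $\E_t$ for the average over this list; no randomness is involved. For each lag $j<k$ with $t+j<T$, let
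\begin{equation}\label{eq:stats}
S^i_{t,j}\coloneqq\sum_{s}\E_s\big[(w_{s+j}-p_j)\,\phi^i_s(p)^\top\big],\qquad
V^i_{t,j}\coloneqq I+\sum_{s}\E_s\big[\phi^i_s(p)\phi^i_s(p)^\top\big],
\end{equation}
where the sums run over $0\le s<t$ with $s\equiv t\pmod{j+1}$. Such $s$ satisfy $s+j<t$, so both matrices are available at time $t$. Define
\[
Z(S,V)\coloneqq\tr(SV^{-1}S^\top)-4\log\det V,\qquad
b(S,V,\phi)\coloneqq\Pi\big(\tfrac12S(V+\phi\phi^\top)^{-1}\phi\big).
\]
The auditors jointly recommend moving block $j$ of a candidate $p$ in the direction
\begin{equation}\label{eq:field}
f_{t,j}(p)\coloneqq
\frac{\sum_i\pi_i\,e^{Z(S^i_{t,j},V^i_{t,j})/16}\;b\big(S^i_{t,j},V^i_{t,j},\phi^i_t(p)\big)}
{\sum_i\pi_i\,e^{Z(S^i_{t,j},V^i_{t,j})/16}} .
\end{equation}

Several ingredients here are classical. The map $b$ is a clipped Vovk--Azoury--Warmuth predictor~\cite{vovk01,aw}. The weights are analyzed with the second-order inequality of~\cite{cms}. Splitting time into residue classes is the device of~\cite{wo}, which we apply with a different modulus at each lag.

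\subsection{\OMPC Framework}\label{sec:dict}

\begin{algorithm}[h]
\caption{\OMPC}\label{alg:main}
\For{$t=0,\dots,T-1$}{
\textbf{Read} $c_t$ and form $f_{t,j}$ by~\eqref{eq:stats} and~\eqref{eq:field}\;
$p^{(0)}\gets0$\;
\For{$a=0,\dots,T^2-1$}{
$p^{(a+1)}_j\gets\Pi\big(p^{(a)}_j+f_{t,j}(p^{(a)})/T\big)$ for all $j<\min\{k,T-t\}$, other blocks staying zero\;
}
Let $\E_t$ be the average over $p^{(0)},\dots,p^{(T^2-1)}$\;
\textbf{Publish} $\hat w_t\gets\E_t[p]$, with which each plant runs its own MPC step\;
\textbf{Observe} $w_t$\;
}
\end{algorithm}

The inner loop of Algorithm~\ref{alg:main} approximately solves one expected variational inequality per lag, in the sense used in~\cite{fp}. To specify the auditors, we use a dictionary $\cU$ made of two lists of subspaces of $\R^k$, with coordinates indexed by $[k]$.
\begin{itemize}
\item The list $\cU_1$ contains, for each $h=1,\dots,k$, the span of the first $h$ coordinate vectors.
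\item The list $\cU_2$ is present when $n<k$. Let $\eta\coloneqq(4T)^{-n-1}$. Take any multiset $\{\lambda_1,\dots,\lambda_n\}$ of points of $\eta(\mathbb Z+\mathrm i\mathbb Z)$ in the closed unit disc that is invariant under conjugation. Write $\prod_{a}(1-\lambda_az)=\sum_{a=0}^n\chi_az^a$. For each such multiset, $\cU_2$ contains the $n$-dimensional space
\[
\Big\{v\in\R^k:\ \sum_{a=0}^n\chi_av_{j-a}=0\ \text{ for } n\le j<k\Big\}.
\]
\end{itemize}
A member $U$ of $\cU_a$ has weight $\pi_U\coloneqq1/(4|\cU_a|)$. Let $O_U\coloneqq O\otimes I_n$, where the rows of $O$ form an orthonormal basis of $U$.

Let $\Theta'\subset\Theta$ be a maximal $1/(LT)$-separated set. Comparing volumes gives $|\Theta'|\le(1+2LDT)^d$. The \emph{standard auditors} are the pairs $i=(\theta',U)\in\Theta'\times\cU$, with
\begin{equation}\label{eq:standard}
\pi_i=\pi_U/|\Theta'|,\qquad \phi^i_t(p)=\sqrt{nk}\;O_U\,(g_{\theta',t}-p).
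\end{equation}
Nothing in this construction depends on $A,B,Q,R,m,\kappa$ or $\rho$.

\section{Theoretical Guarantee}

For a $(\kappa,\rho)$-stable plant, put
\[
\Gamma\coloneqq\frac{\kappa}{(1-\rho)^{3/2}},\qquad
h\coloneqq\min\{k,\lceil\log_{1/\rho}T\rceil\},\qquad
\nu\coloneqq\min\{n,h\}.
\]
Disturbances beyond the forecast window enter only through
\[
\Tail\coloneqq\sum_{t\in[T]}\|\varepsilon_t\|^2\le\frac{\kappa^2W^2}{(1-\rho)^2}\,(T-k)\rho^{2k}.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp:lip}, \OMPC with the standard auditors is deterministic and plant-agnostic. For every sequence of contexts and disturbances, and simultaneously for all $\kappa,\rho$ and all $(\kappa,\rho)$-stable plants with $n$ states,
\[
\Reg\le\Gamma^2W^2\Big(48\,d\log\Big(1+\frac{2LDT}{W}\Big)+400\,n\nu\log(4T)\Big)+2\,\Tail .
\]
\end{theorem}

The proof uses two lemmas, which are proved in Appendix A. By Cauchy--Schwarz, $\sum_j\sqrt{j+1}\,\rho^j\le(1-\rho)^{-3/2}$. Hence
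\begin{equation}\label{eq:gamma}
\sum_{j\ge0}\sqrt{j+1}\,\|M_j\|\le\Gamma,\qquad
\Gamma_1\coloneqq\sum_{j<k}(j+1)\|M_j\|\le\Gamma\min\big\{\sqrt k,\,(1-\rho)^{-1/2}\big\}.
\end{equation}
We measure the complexity of auditor $i$ by
\[
\Lambda_i\coloneqq4\log\det\Big(I+\sum_{t\in[T]}\E_t\big[\phi^i_t(p)\phi^i_t(p)^\top\big]\Big)+16\log\frac1{\pi_i}+4 .
\]
If $\|\phi_t^i\|^2\le\sigma$ throughout, the AM--GM inequality gives
\begin{equation}\label{eq:logdet}
\Lambda_i\le4q_i\log(1+T\sigma/q_i)+16\log(1/\pi_i)+4 .
\end{equation}

\begin{lemma}\label{lem:key}
Run Algorithm~\ref{alg:main} with any auditors and $W=1$. Fix a $(\kappa,\rho)$-stable plant and maps $\delta_t:\cW_t\to\cW_t-\cW_t$, and let
\[
\mathcal A(\delta)\coloneqq\sum_{t\in[T]}\E_t\Big[2\ip{M(y_t-p)+\varepsilon_t}{M\delta_t(p)}-\|M\delta_t(p)\|^2\Big].
\]
Suppose that an auditor $i$ and a matrix $N$ satisfy $\|M\delta_t(p)-N\phi^i_t(p)\|\le3\Gamma/T$ for all $t$ and $p$. Then
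\begin{equation}\label{eq:key1}
\mathcal A(\delta)\le\Gamma^2(2\Lambda_i+23)+2\Gamma_1\|N\|_F\sqrt{\Lambda_i}+2\,\Tail .
\end{equation}
If also $\|N\|_F\le2\Gamma/\sqrt k$, then
\begin{equation}\label{eq:key2}
\mathcal A(\delta)\le\Gamma^2(3\Lambda_i+27)+2\,\Tail .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:dict}
For every $(\kappa,\rho)$-stable plant there are $U\in\cU$ of dimension $\nu$ and $C\in\R^{n\times n\nu}$ such that the blocks of $M'\coloneqq CO_U$ satisfy
\[
\sum_{j<k}\|M_j-M_j'\|\le\frac\Gamma T,\qquad
\|C\|_F\le2\sqrt n\,\Gamma,\qquad
\log\frac1{\pi_U}\le7n\nu\log(4T).
\]
If $\nu$ is replaced by $h$, one can take $U\in\cU_1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a plant and $\theta\in\Theta$, and let $\delta_t(p)=g_{\theta,t}-p$. By Lemma~\ref{lem:cost} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
J(\hat w)-J(\theta)\le\sum_t\E_t\Big[\|M(y_t-p)+\varepsilon_t\|^2-\|M(y_t-g_{\theta,t})+\varepsilon_t\|^2\Big]=\mathcal A(\delta).
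\end{equation}
Choose $\theta'\in\Theta'$ within distance $1/(LT)$ of $\theta$, and take $U,C,M'$ from Lemma~\ref{lem:dict}. Let $i=(\theta',U)$ and $N=C/\sqrt{nk}$. Then $\|N\|_F\le2\Gamma/\sqrt k$, and
\[
\|M\delta_t(p)-N\phi^i_t(p)\|\le\|M(g_{\theta,t}-g_{\theta',t})\|+\|(M-M')(g_{\theta',t}-p)\|\le\frac\Gamma T+\frac{2\Gamma}T .
\]
So~\eqref{eq:key2} applies. This auditor has $q_i=n\nu$ and $\|\phi^i_t\|^2\le4nk^2$. Since $1+4Tk^2\le(4T)^3$, inequality~\eqref{eq:logdet} yields
\[
\Lambda_i\le16\,d\log(1+2LDT)+128\,n\nu\log(4T).
\]
Substitute this into~\eqref{eq:key2}, use $27\le16\log(4T)$, and take the supremum over $\theta$.
\end{proof}

The first term of Theorem~\ref{thm:main} is bounded uniformly in $k$. So, in contrast with~\eqref{eq:old}, the horizon can be made as long as we like.

\begin{corollary}\label{cor}
Under Assumption~\ref{asp:lip}, every $(\kappa,\rho)$-stable plant has
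\[
\Reg=O\big((d+n^2)\log T\big),
\]
with a constant depending only on $\kappa,\rho,W,L,D$, in each of the following cases:
\begin{enumerate}
\item[(i)] $k\ge\frac12\log_{1/\rho}T$;
\item[(ii)] the model has an arbitrary horizon $k$, and \OMPC is run with horizon $T$ on the model padded with zeros.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $T\rho^{2k}\le1$. In case (ii), padding leaves $J(\theta)$ unchanged by Lemma~\ref{lem:cost}, and $\Tail=0$ at horizon $T$.
\end{proof}

The next theorem, proved in Appendix B, shows that each term of Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:lower}
For each $\rho\in(0,1)$ there are $c_\rho,T_\rho>0$ with the following property. Let $n\ge2$, $d\ge1$, $T\ge\max\{T_\rho,n^8,d^2\}$ and $1\le k\le T$. There is a model satisfying Assumption~\ref{asp:aff}, with $\Theta=[-1,1]^d$ and $L=W$, on which every plant-agnostic forecaster has
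\[
\E[\Reg]\ge c_\rho W^2\Big(d\log T+n\min\{n,\log T\}\log T+T\rho^{2k}\Big)
\]
for some single-input $(1,\rho)$-stable plant and some fixed sequence of contexts and disturbances. The expectation is over the forecaster's randomness.
\end{theorem}

For these parameters, Theorem~\ref{thm:main} gives the same expression as an upper bound, up to a factor depending only on $\rho$. The two theorems therefore determine the minimax regret jointly in $d,n,k$ and $T$ throughout this range.

The number of standard auditors is exponential in $d$, and the bound~\eqref{eq:old} has the merit of not involving $d$. For affine models we can address both points; the proof is in Appendix C.

\begin{theorem}\label{thm:affine}
Suppose that Assumption~\ref{asp:aff} holds, and let $\beta\coloneqq(4+nL^2D^2/W^2)^{1/2}$. There is a plant-agnostic choice of $|\cU|+1$ auditors for which, simultaneously for all $\kappa,\rho$ and all $(\kappa,\rho)$-stable plants,
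\[
\Reg\le C_0\,\Gamma^2W^2\min\Big\{n\nu d\log(\beta T),\ \frac{\beta\sqrt{mT}}{1-\rho}\Big\}+2\,\Tail ,
\]
where $C_0$ is an absolute constant. For fixed $n$, the number of arithmetic operations is polynomial in $d$ and $T$. With only $k+1$ auditors it is polynomial in $n,d$ and $T$, and the bound holds with $h$ in place of $\nu$.
\end{theorem}

Thus, for the models and the horizon of~\cite{wu}, the rate $O(\sqrt{T\log T})$ improves to $O(\min\{d\log T,\sqrt T\})$ for each fixed plant, and the plant need not be known.

Finally, we consider forecasts of the restricted form $\hat w_t=g_{\theta_t,t}$ used in~\cite{wu}. The proof is in Appendix D.

\begin{proposition}\label{prop:param}
\emph{(a)} For $n=2$, $d=1$ and any $k$, there are an affine model, a disturbance sequence and two plants, each $(1,\rho)$-stable for all $\rho$, with the following property. Every plant-agnostic choice of $(\theta_t)_t$ has $\E[\Reg]\ge W^2T/2$ for one of the two plants.

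\emph{(b)} Suppose that Assumption~\ref{asp:aff} holds, that $\Theta$ is convex and compact, and that the plant is known. For every $k$, one can choose $\theta_t\in\Theta$ after seeing $c_t$ so that, with an absolute constant $C_0$,
\[
\Reg\le C_0\,\Gamma^2W^2\big(d\log(1+2LDT/W)+m\log(4T)\big).
\]
\end{proposition}

By part (a), no plant-independent surrogate can make~\eqref{eq:old} sublinear for all plants. Part (b) with $m=1$ shows that the second and third terms of Theorem~\ref{thm:lower} are the price of not knowing the plant.

\section{Conclusion}

A single context-aware forecast can give every linear-quadratic MPC controller logarithmic regret against the parameter best suited to that controller. Not knowing the plant adds a term of order $n\min\{n,\log T\}\log T+T\rho^{2k}$ to the regret, and this is unavoidable. Our results are theoretical, and we have not optimized the inner loop of $T^2$ steps. We leave open the sharp dependence on $1-\rho$, and whether the rate of Theorem~\ref{thm:main} can be attained for affine models in time polynomial in $n$, $d$ and $T$.

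\subsection*{Appendix A: Proofs of Lemmas~\ref{lem:key} and~\ref{lem:dict}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: one update of one auditor.}
Let $V\succ0$, $\|r\|\le2$ and $b=b(S,V,\phi)$. We claim that
\begin{equation}\label{eq:onestep}
e^{Z(S+r\phi^\top,\,V+\phi\phi^\top)/16}\le e^{Z(S,V)/16}\big(1+\tfrac14\ip rb\big).
\end{equation}
Put $V_+=V+\phi\phi^\top$, $\ell=\phi^\top V_+^{-1}\phi\in[0,1)$ and $\hat r=SV_+^{-1}\phi$. The rank-one update formulas give
\[
V^{-1}=V_+^{-1}+\frac{V_+^{-1}\phi\phi^\top V_+^{-1}}{1-\ell},\qquad \det V=(1-\ell)\det V_+ .
\]
Using $\|r\|^2\le4$ and $\log(1-\ell)\le-\ell$, we obtain
\begin{align*}
Z(S+r\phi^\top,V_+)-Z(S,V)
&=2\ip r{\hat r}-\frac{\|\hat r\|^2}{1-\ell}+\ell\|r\|^2+4\log(1-\ell)\\
&\le\|r\|^2-\|\hat r-r\|^2
\le\|r\|^2-\|2b-r\|^2=4\ip rb-4\|b\|^2 .
\end{align*}
The second inequality holds because $2b$ is the projection of $\hat r$ onto the ball of radius $2$, which contains $r$. Let $v=\ip rb/4$, so that $|v|\le\|b\|/2\le1/2$. The last expression is then at most $16(v-v^2)\le16\log(1+v)$. This proves~\eqref{eq:onestep}.

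\emph{Step 2: the inner loop.}
Let $t+j<T$ and $\|w\|\le1$. Since $\|f_{t,j}\|\le1$ and $\Pi$ is nonexpansive,
\[
\|p_j^{(a+1)}-w\|^2\le\|p_j^{(a)}-w\|^2-\frac2T\ip{w-p_j^{(a)}}{f_{t,j}(p^{(a)})}+\frac1{T^2}.
\]
Summing over $a<T^2$ and using $p^{(0)}=0$ gives
\begin{equation}\label{eq:evi}
\E_t\ip{w-p_j}{f_{t,j}(p)}\le1/T\qquad\text{whenever }\|w\|\le1 .
\end{equation}

\emph{Step 3: one lag.}
Fix $j<k$, and split $\{t\in[T]:t+j<T\}$ into its at most $j+1$ residue classes modulo $j+1$. Along one class $\mathcal I$, follow the running sums $(S^i,V^i)$ of~\eqref{eq:stats} and the potential
\[
\Psi=\sum_i\pi_ie^{Z(S^i,V^i)/16}.
\]
Initially $\Psi\le1$. The function $Z$ is jointly convex, because $-\log\det$ is convex and
\[
\tr(SV^{-1}S^\top)=\sup_Y\big\{2\tr(Y^\top S)-\tr(YVY^\top)\big\}.
\]
Hence $e^{Z/16}$ is convex. Apply Jensen's inequality for $\E_t$, then~\eqref{eq:onestep} with $r=w_{t+j}-p_j$, and then~\eqref{eq:field} and~\eqref{eq:evi}. This shows that adding the terms of time $t\in\mathcal I$ multiplies $\Psi$ by at most
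\[
1+\tfrac14\E_t\ip{w_{t+j}-p_j}{f_{t,j}(p)}\le1+\frac1{4T}.
\]
At the end of the class we thus have $\Psi\le e^{1/4}$, and so $Z(S^i,V^i)\le16\log(1/\pi_i)+4$ for every $i$. By monotonicity of $\log\det$, it follows that $\tr(S^i(V^i)^{-1}S^{i\top})\le\Lambda_i$.

Drop the index $i$. For any matrix $Y$, Cauchy--Schwarz gives
\[
\sum_{t\in\mathcal I}\E_t\ip{w_{t+j}-p_j}{Y\phi_t}=\tr(Y^\top S)
\le\sqrt{\Lambda\,\tr(YVY^\top)}
=\sqrt\Lambda\Big(\|Y\|_F^2+\sum_{t\in\mathcal I}\E_t\|Y\phi_t\|^2\Big)^{1/2}.
\]
Sum over the classes and apply Cauchy--Schwarz again. Since $w_{t+j}=p_j=0$ when $t+j\ge T$, we get
\begin{equation}\label{eq:lag}
\sum_{t\in[T]}\E_t\ip{w_{t+j}-p_j}{Y\phi_t}
\le\sqrt{(j+1)\Lambda}\,\Big((j+1)\|Y\|_F^2+\sum_{t\in[T]}\E_t\|Y\phi_t\|^2\Big)^{1/2}.
\end{equation}

\emph{Step 4: all lags.}
Let $\mathcal E=\sum_t\E_t\|N\phi_t\|^2$. Apply~\eqref{eq:lag} with $Y=M_j^\top N$, sum over $j<k$, and use~\eqref{eq:gamma}:
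\[
\sum_t\E_t\ip{M(y_t-p)}{N\phi_t}\le\sqrt\Lambda\,\big(\Gamma_1\|N\|_F+\Gamma\sqrt{\mathcal E}\big).
\]
Write $\psi_{t,p}(a)=2\ip{M(y_t-p)}a-\frac12\|a\|^2$. Since $2\Gamma\sqrt{\Lambda\mathcal E}-\mathcal E/2\le2\Gamma^2\Lambda$,
\begin{equation}\label{eq:offset}
\sum_t\E_t\,\psi_{t,p}(N\phi_t)\le2\Gamma^2\Lambda+2\Gamma_1\|N\|_F\sqrt\Lambda .
\end{equation}
Now let $a=M\delta_t(p)$ and $a'=N\phi_t(p)$. Both $a$ and $M(y_t-p)$ have norm at most $2\Gamma$, so
\[
\psi_{t,p}(a)-\psi_{t,p}(a')=\ip{2M(y_t-p)-a}{a-a'}+\tfrac12\|a-a'\|^2
\le\frac{18\Gamma^2}T+\frac{9\Gamma^2}{2T^2}\le\frac{23\Gamma^2}T .
\]
Also $2\ip{\varepsilon_t}a\le2\|\varepsilon_t\|^2+\frac12\|a\|^2$. Hence the bracket in the definition of $\mathcal A(\delta)$ is at most $\psi_{t,p}(a)+2\|\varepsilon_t\|^2$. With~\eqref{eq:offset}, this proves~\eqref{eq:key1}.

If $\|N\|_F\le2\Gamma/\sqrt k$, then $2\Gamma_1\|N\|_F\sqrt\Lambda\le4\Gamma^2\sqrt\Lambda\le\Gamma^2(\Lambda+4)$ by~\eqref{eq:gamma}. This proves~\eqref{eq:key2}.
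\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
It suffices to find $U$ with the stated dimension and weight, and blocks $M'_j$ with $\sum_{j<k}\|M_j-M_j'\|\le\Gamma/T$, such that each entry of $M_j'$, viewed as a sequence in $j$, lies in $U$. Indeed, the last condition gives $M'=M'O_U^\top O_U$. We may then take $C=M'O_U^\top$, for which $\|C\|_F\le\sqrt n\,\|M'\|\le2\sqrt n\,\Gamma$.

\emph{Truncation.}
Let $M'_j=M_j$ for $j<h$ and $M_j'=0$ otherwise. The error is zero if $h=k$. Otherwise it is at most $\kappa\rho^h/(1-\rho)\le\Gamma/T$. The corresponding $U\in\cU_1$ has dimension $h$ and $\log(1/\pi_U)\le\log(4T)$. This proves the last sentence of the lemma, and also the case $h\le n$.

\emph{Recurrence.}
Suppose that $n<h$, so that $n<k$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$. Round their real and imaginary parts toward zero to multiples of $\eta$. The resulting points $\lambda_a'$ lie in the unit disc and form a multiset invariant under conjugation. Let $U\in\cU_2$ be the associated subspace, and put
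\[
\chi(z)=\prod_a(1-\lambda_az),\qquad \chi'(z)=\prod_a(1-\lambda_a'z).
\]
Changing one factor at a time shows that the coefficients satisfy
\[
\sum_a|\chi_a-\chi_a'|\le n2^{n-1}\sqrt2\,\eta\le T^{-n-1}.
\]
By the Cayley--Hamilton theorem, $\sum_{a=0}^n\chi_aM_{j-a}=0$ for $j\ge n$. Define $M'_j=M_j$ for $j<n$, and continue by the recurrence $\sum_{a=0}^n\chi'_aM'_{j-a}=0$.

Consider $\Delta(z)=\sum_{j<k}(M_j-M_j')z^j$. The coefficient of $z^j$ in $\chi'(z)\Delta(z)$ is zero for $j<n$, and equals $\sum_a(\chi_a'-\chi_a)M_{j-a}$ for $n\le j<k$. So the norms of its first $k$ coefficients sum to at most $T^{-n-1}\Gamma$. Multiplying a power series by $(1-\lambda z)^{-1}$ with $|\lambda|\le1$ increases this sum by a factor of at most $k\le T$. Dividing out the $n$ factors of $\chi'$ therefore gives $\sum_{j<k}\|M_j-M_j'\|\le\Gamma/T$.

The unit disc contains at most $(2/\eta+1)^2\le(4T)^{2n+4}$ grid points. Hence $|\cU_2|\le(4T)^{6n^2}$ and $\log(1/\pi_U)\le7n^2\log(4T)$.
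\end{proof}

\subsection*{Appendix B: Proof of Theorem~\ref{thm:lower}}

Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. We first show that the matrices $M_j$ we need arise from actual plants.

\begin{lemma}\label{lem:real}
If $E\in\R^{n\times n}$ and $\|E\|\le\rho<1$, then some single-input plant has $M_j=e_1e_1^\top E^j$ for all $j\ge0$. In particular, this plant is $(1,\rho)$-stable.
\end{lemma}

\begin{proof}
Let $\lambda=2/(1-\rho^2)$ and $S=I-e_1e_1^\top/\lambda$. Define
\[
A=S^{-1}E^\top,\qquad B=e_1/\lambda,\qquad R=1-1/\lambda,\qquad Q=\lambda(I-ES^{-1}E^\top).
\]
Then $R>0$. Also $Q\succ0$, because $\|ES^{-1}E^\top\|\le2\rho^2/(1+\rho^2)<1$. With $P=\lambda I$ we get
\[
R+B^\top PB=1,\qquad H=e_1e_1^\top/\lambda^2,\qquad F=SA=E^\top,\qquad Q+A^\top PF=P.
\]
So $P$ solves~\eqref{eq:dare}, and the closed-loop matrix $F$ is stable. Finally, $H^{1/2}(F^\top)^jP=e_1e_1^\top E^j$.
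\end{proof}

The next lemma is the usual Bayesian argument for square loss; see~\cite{vovk01,gghs}.

\begin{lemma}\label{lem:coins}
Let $0<a\le1/2$. Let $\mu_1,\dots,\mu_q$ be independent with density $a^{-1}\cos^2(\pi\mu/(2a))$ on $[-a,a]$. Let $(i_t)_{t<q\tau}$ be a fixed sequence listing each index $\tau$ times. Given $\mu$, let $\xi_t\in\{\pm1\}$ be independent with means $\mu_{i_t}$. If each $\alpha_t$ is a bounded function of $(\xi_s)_{s<t}$ and of independent randomness, then
\[
\E\sum_{t<q\tau}\big[(\xi_t-\alpha_t)^2-(\xi_t-\mu_{i_t})^2\big]\ge\frac{3q}4\log\Big(1+\frac{a^2\tau}8\Big).
\]
\end{lemma}

\begin{proof}
The $t$-th term has expectation $\E(\alpha_t-\mu_{i_t})^2$. We use the van Trees inequality~\cite{gl}. For a smooth prior vanishing at the endpoints, it says that the Bayes mean square error is at least $1/(I_{\rm prior}+\E I_{\rm data})$, where $I$ denotes Fisher information. Here $I_{\rm prior}=\pi^2/a^2$. Each earlier sample with the same index contributes $1/(1-\mu_{i_t}^2)\le4/3$, and the other samples contribute nothing. The sum is thus at least
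\[
q\sum_{s=0}^{\tau-1}\frac1{\pi^2/a^2+4s/3}\ge\frac{3q}4\log\Big(1+\frac{4a^2\tau}{3\pi^2}\Big),
\]
and $4/(3\pi^2)>1/8$.
\end{proof}

We give one model for each of the three terms and use the model whose term is largest. Let
\[
\ell\coloneqq\Big\lfloor\frac{\log T}{8\log(2/\rho)}\Big\rfloor,\qquad\text{so that }(\rho/2)^{2\ell}\ge T^{-1/4},
\]
and take $T_\rho$ large enough that $\ell\ge1$. If $k\le\ell$, then $T\rho^{2k}\ge T^{3/4}\ge n^2\log T$. So the second term needs a construction only when $k>\ell$. The first term is at least $1$, so the third needs a construction only when $T\rho^{2k}\ge1$.

In each construction we bound the regret averaged over a distribution of plants and sequences. Some fixed plant and sequence then attain the bound. By the \emph{loss} at time $t$ we mean the $t$-th summand in Lemma~\ref{lem:cost}.

The first two constructions have $q\tau$ active rounds, with context $c_t=i_t$ and disturbance $w_t=\xi_te_1$ as in Lemma~\ref{lem:coins}. All later rounds have $w_t=0$ and a context on which every $g_\theta$ vanishes. Every $\theta$ has zero loss in those rounds, so we may discard them.

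\paragraph{The term $d\log T$.}
Use the plant of Lemma~\ref{lem:real} with $E=0$. On context $i\in\{1,\dots,d\}$, the model outputs $\theta_ie_1$ at lag $0$ and zero at all other lags. The forecaster's loss is $(\xi_t-e_1^\top\hat w_{t,0})^2$, and the loss of $\theta=\mu$ is $(\xi_t-\mu_{i_t})^2$. Lemma~\ref{lem:coins} with $q=d$, $a=1/2$ and $\tau=\lfloor T/d\rfloor\ge\sqrt T/2$ gives expected regret $\Omega(d\log T)$.

\paragraph{The term $n\min\{n,\log T\}\log T$, for $k>\ell$.}
Here the unknown means are hidden in the plant. Let $s=\min\{\lfloor n/2\rfloor,\ell\}$, so that $1\le s\le k-1$. For $X\in\R^{s\times(n-s)}$ with $\|X\|\le1$, define
\[
E_X=\frac\rho2\begin{bmatrix}\Sigma&X\\0&0\end{bmatrix},
\qquad\text{so that}\qquad
E_X^j=\Big(\frac\rho2\Big)^j\begin{bmatrix}\Sigma^j&\Sigma^{j-1}X\\0&0\end{bmatrix}\quad(j\ge1).
\]
The matrix $\Sigma\in\R^{s\times s}$ has ones on its superdiagonal and zeros elsewhere. Then $\|E_X\|\le\rho$ and $E_Xe_1=0$. Every power of $E_X$ is affine in $X$, and
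\begin{equation}\label{eq:entry}
e_1^\top E_X^je_{s+l}=(\rho/2)^jX_{jl}\qquad(1\le j\le s,\ 1\le l\le n-s).
\end{equation}
The active contexts are the $q=s(n-s)$ pairs $(j,l)$. On context $(j,l)$, the model outputs $\theta_1e_{s+l}$ at lag $j$ and zero at all other lags.

Take $a=(\rho/2)^s/n$ and $\tau=\lfloor T/(2q)\rfloor$. Since $q\le n^2/4$, we have $\tau\ge T/n^2$. Every active round satisfies $t+s<T$, so the nonzero block of the model is used by MPC. Put $X_{jl}=(2/\rho)^j\mu_{jl}$. Then $|X_{jl}|\le1/n$, and so $\|X\|\le1$.

Draw an independent uniform sign $\varsigma$. Use the plant of Lemma~\ref{lem:real} with $E=E_{\varsigma X}$, and compare with $\theta_1=\varsigma$. Because $E_{\varsigma X}e_1=0$, we have $My_t+\varepsilon_t=\xi_te_1$. By~\eqref{eq:entry}, the comparator's loss is $(\xi_t-\mu_{i_t})^2$ for both signs.

The forecaster's loss is $(\xi_t-\alpha_t-\varsigma\gamma_t)^2$, where
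\[
\alpha_t=\sum_{j<k}e_1^\top E_0^j\hat w_{t,j},\qquad
\gamma_t=\sum_{j<k}e_1^\top(E_X^j-E_0^j)\hat w_{t,j}.
\]
The forecasts do not depend on $\varsigma$. Hence the average of this loss over $\varsigma$ is at least $(\xi_t-\alpha_t)^2$. The quantity $\alpha_t$ is a fixed function of $\hat w_t$, so Lemma~\ref{lem:coins} applies. We have $q\ge sn/2$ and $a^2\tau\ge T^{3/4}/n^4\ge T^{1/4}$. The expected regret is therefore at least
\[
\frac{3sn}8\log\Big(1+\frac{T^{1/4}}8\Big)=\Omega_\rho\big(n\min\{n,\log T\}\log T\big).
\]

\paragraph{The term $T\rho^{2k}$, for $T\rho^{2k}\ge1$.}
Let $\omega$ be uniform on $[0,2\pi)$. Let $E$ be $\rho$ times the rotation by $\omega$ on the first two coordinates, and zero on the others. Then
\[
e_1^\top E^jv=\rho^j(v_1\cos j\omega-v_2\sin j\omega)\qquad(j\ge0).
\]
Use a single context and $w_t=(1-\rho)e_1$ for all $t\in[T]$. The forecasts do not depend on $\omega$, and they contribute only frequencies below $k$. So for $t<T-k$, the forecaster's loss is the square of a trigonometric polynomial in $\omega$ whose coefficient of $\cos k\omega$ is $(1-\rho)\rho^k$. By Parseval's identity, the expected total loss is at least $(T-k)(1-\rho)^2\rho^{2k}/2$.

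The model outputs $(1-\rho+\rho\theta_1)e_1$ at lag $0$ and $(1-\rho)e_1$ at all other lags. Compare with the parameter defined by
\[
\rho\theta_1=(1-\rho)\sum_{j\ge k}\rho^j\cos j\omega,
\]
which satisfies $|\theta_1|\le\rho^{k-1}\le1$. Its loss at time $t$ is
\[
\Big((1-\rho)\sum_{j\ge\max\{k,T-t\}}\rho^j\cos j\omega\Big)^2\le\rho^{2\max\{k,T-t\}}.
\]
Its total loss is thus at most $\rho^{2k}\big(k+(1-\rho^2)^{-1}\big)$. The condition $T\rho^{2k}\ge1$ means that $k\le\frac12\log_{1/\rho}T$. For $T_\rho$ large enough, the expected regret is therefore at least $(1-\rho)^2T\rho^{2k}/4$.

All three models are affine, take values in $\cW^k$ on $\Theta=[-1,1]^d$, and satisfy Assumption~\ref{asp:aff} with $L=1$. \qed

\subsection*{Appendix C: Proof of Theorem~\ref{thm:affine}}

Let $\Phi_t$ be $\Phi(c_t)$ with its unused blocks set to zero. For $\theta\in\Theta$, write
\[
\Xi_t(p)=\big[\,g_{\bar\theta,t}-p\ \ \ D\Phi_t\,\big]\in\R^{nk\times(d+1)},\qquad
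\vartheta=\big(1,\ (\theta-\bar\theta)/D\big)\in\R^{d+1}.
\]
Then $\delta_t(p)\coloneqq g_{\theta,t}-p=\Xi_t(p)\vartheta$ and $\|\vartheta\|\le\sqrt2$. Each of the $k$ row blocks of $\Xi_t(p)$ has Frobenius norm at most $\beta$.

Let $\Delta=\operatorname{diag}(1,\dots,k)\otimes I_n$. We use one auditor of weight $\pi_U$ for each $U\in\cU$, and one further auditor, indexed by $0$, of weight $1/2$:
\[
\phi_t^U(p)=\sqrt{2nk}\,\vect\big(O_U\Xi_t(p)\big),\qquad
\phi_t^0(p)=\frac{\vect\big(\Delta^{-1}\Xi_t(p)\big)}{\beta\sqrt{2T}} .
\]
Inequality~\eqref{eq:jensen} still holds, and we bound $\mathcal A(\delta)$ in two ways. Both use the identities $(\vartheta^\top\otimes C)\vect(X)=CX\vartheta$ and $\|\vartheta^\top\otimes C\|_F=\|\vartheta\|\|C\|_F$.

First, take $U,C,M'$ from Lemma~\ref{lem:dict}, and let $N=(\vartheta^\top\otimes C)/\sqrt{2nk}$. Then $N\phi^U_t=M'\delta_t$ is within $2\Gamma/T$ of $M\delta_t$, and $\|N\|_F\le2\Gamma/\sqrt k$. This auditor has dimension $n\nu(d+1)\ge2n$, and $\|\phi_t^U\|^2\le2nk^2\beta^2$. By~\eqref{eq:logdet},
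\[
\Lambda_U\le4n\nu(d+1)\log(1+\beta^2T^3)+112\,n\nu\log(4T)+4 .
\]
Now~\eqref{eq:key2} gives the first bound in the minimum.

Second, let $N=\beta\sqrt{2T}\;\vartheta^\top\otimes(M\Delta)$, so that $N\phi_t^0=M\delta_t$. The matrix $M\Delta$ has rank at most $m$ and norm at most $\Gamma_1$. Hence $\|N\|_F\le2\beta\sqrt{mT}\,\Gamma_1$. Since $\sum_{j\ge1}j^{-2}<2$, we have $\|\phi_t^0\|^2\le1/T$, and~\eqref{eq:logdet} gives $\Lambda_0\le8+16\log2<20$. By~\eqref{eq:key1},
\[
\mathcal A(\delta)\le63\,\Gamma^2+18\,\Gamma_1^2\beta\sqrt{mT}+2\,\Tail .
\]
Together with $\Gamma_1^2\le\Gamma^2/(1-\rho)$, this gives the second bound.

Given the model's offsets and Jacobians, Algorithm~\ref{alg:main} uses $\mathrm{poly}(n,d,T)$ operations per auditor, counting elementary functions as unit operations. There are at most $k+1+(4T)^{6n^2}$ auditors. If $\cU_2$ is omitted, $k+1$ auditors remain, and the last sentence of Lemma~\ref{lem:dict} gives the bound with $h$ in place of $\nu$. \qed

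\subsection*{Appendix D: Proof of Proposition~\ref{prop:param}}

\emph{(a)} Apply Lemma~\ref{lem:real} with $E=0$, and obtain a second plant by exchanging the two coordinates. The two plants have $M_0=e_1e_1^\top$ and $M_0=e_2e_2^\top$, and both have $M_j=0$ for $j\ge1$. Let $w_t=(1,-1)/\sqrt2$. Let every block of $g_\theta$ equal $(\theta,\theta)/\sqrt2$, with $\theta\in[-1,1]$.

The parameter $\theta=1$ has zero loss for the first plant, and $\theta=-1$ has zero loss for the second. For any common sequence $(\theta_t)_t$, the two regrets add up to
\[
\sum_{t\in[T]}\tfrac12\big[(1-\theta_t)^2+(1+\theta_t)^2\big]\ge T .
\]

\emph{(b)} Pad the model with zeros to horizon $T$. By Lemma~\ref{lem:cost}, this does not change the MPC input for any forecast of the form $g_{\theta,t}$. We may therefore assume $k=T$, so that $\varepsilon_t=0$.

Let the columns of $\Omega$ be an orthonormal basis of the range of $H$, and let $r\le m$ be their number. If $r=0$ the regret is zero, so assume $r\ge1$. For $p\in\cW_t$, choose
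\[
\hat\theta_t(p)\in\operatorname*{arg\,min}_{\theta\in\Theta}\|M(g_{\theta,t}-p)\|,
\qquad \hat g_t(p)\coloneqq g_{\hat\theta_t(p),t}.
\]
Run Algorithm~\ref{alg:main} with equally weighted auditors $\theta'\in\Theta'$ and features
\[
\phi_t^{\theta'}(p)=\Gamma^{-1}\sqrt{rT}\;\Omega^\top M\big(g_{\theta',t}-\hat g_t(p)\big).
\]
In place of $\E_t[p]$, publish $g_{\theta_t,t}$ with $\theta_t=\E_t[\hat\theta_t(p)]\in\Theta$. This does not change the candidates, so Lemma~\ref{lem:key} still applies.

Fix $\theta\in\Theta$ and let $\delta_t(p)=g_{\theta,t}-\hat g_t(p)$. The point $M\hat g_t(p)$ is the projection of $Mp$ onto a convex set that contains $Mg_{\theta,t}$. Therefore
\[
\ip{M(p-\hat g_t(p))}{M\delta_t(p)}\le0 .
\]
Since the model is affine, $g_{\theta_t,t}=\E_t[\hat g_t(p)]$. Jensen's inequality now gives
\[
J(\hat w)-J(\theta)\le\sum_t\E_t\Big[2\ip{M(y_t-\hat g_t(p))}{M\delta_t(p)}-\|M\delta_t(p)\|^2\Big]\le\mathcal A(\delta).
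\]
Take $\theta'\in\Theta'$ within distance $1/(LT)$ of $\theta$, and let $N=\Gamma\Omega/\sqrt{rT}$. Since $\Omega\Omega^\top M=M$, we have $\|M\delta_t-N\phi_t^{\theta'}\|\le\Gamma/T$. Also $\|N\|_F=\Gamma/\sqrt T$ and $\|\phi_t^{\theta'}\|^2\le4rT$. By~\eqref{eq:logdet},
\[
\Lambda_{\theta'}\le4m\log(1+4T^2)+16\,d\log(1+2LDT)+4,
\]
and~\eqref{eq:key2} completes the proof. \qed

\end{document}
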